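# The Collapse of Topologically Ordered Competitive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Topologically ordered competitive sampling moves the vertices of a fixed triangulation to observed points, with the aim of forming N cells of equal probability. Such a partition would retain log₂ N bits about each observation. This paper determines how badly that aim can be missed for triangulations other than the multiresolution ones originally analyzed. The observation space is a simplex, and the density is bounded above and away from zero. In the plane, an explicit sequence of orderings retains only a bounded amount of information in the steady state. For uniform observations this amount tends to exactly 8 bits, and the prototypes converge to the Sierpinski gasket. In every dimension above two, there are orderings with n prototypes for which one cell takes almost all of the probability and the information is at most exp(−nᶜ) for large n, with c > 0. For uniform observations in these dimensions, the possible limiting distributions of the prototypes are exactly the measures with the correct mean.*

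**Keywords**—Competitive learning, Topological ordering, Mutual information, Sierpinski gasket, Projective rigidity.

## 1. INTRODUCTION

A stream of independent observations is often summarized by a finite ensemble of prototypes. If the prototypes divide the observation space into $N$ cells, the summary can be judged by the mutual information between an observation and the label of its cell. This information is at most $\log_2N$ bits, and the bound is attained by an equiprobable partition.

Motivated by Kohonen's (1982) feature map, Lemmon (1994) proposed the competitive sampling (CS) algorithm for learning such a partition. The prototypes are the vertices of a triangulation, called the topological ordering. An observation may replace a prototype if no cell is thereby turned over. For uniform observations and any ordering, Lemmon showed that all reachable ensembles are equally likely in the steady state. For multiresolution orderings, which are built by repeatedly inserting one vertex into a cell, he went on to argue that the information is maximal. He proposed a comparison of the learning abilities of other orderings as future work.

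Since the steady state has the same description for every ordering, one might expect every ordering to learn a roughly equiprobable partition. This paper shows that no such extension is possible. For uniform observations on an $m$-simplex, the results are as follows.

1. Multiresolution orderings retain at least $\log_2N-\log_2(2m)$ bits (Theorem 1). This elementary bound serves as a baseline, and it covers all orderings when $m=1$.
2. For $m=2$, inserting three vertices at a time can make the information converge to 8 bits (Theorem 2).
3. For $m\ge3$, the information can converge to zero (Theorem 4).
4. For $m\ge3$, the prototypes can approach any distribution whose mean is the centroid, and no other (Theorem 5).

Boundedness in the plane and convergence to zero in higher dimensions hold, with the same orderings, for every density bounded above and away from zero.

The closest geometric work concerns drawings with prescribed face areas. Planar multiresolution triangulations admit arbitrary areas (Biedl & Ruiz Velázquez, 2013). The octahedron does not (Ringel, 1990), nor does any larger Eulerian triangulation (Kleist, 2018). The planar example makes Ringel's obstruction act on the steady state at every scale. A precedent for conditioned uniform points gathering on a null set is the limit shape of points in convex position (Bárány, 1999).

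The higher-dimensional examples are triangulations in which selected vertices are nearly fixed, up to a projective map. Entangled complexes were used to restrict linear embeddings by Starbird (1977) and by Abrahamsen, Kleist, and Miltzow (2023). Projective rigidity for limits of order types was studied by Goaoc et al. (2018). The construction given here also uses a colouring theorem of Lee and Nevo (2023).

Section 2 describes the steady state. The planar example is analyzed in Section 3. Section 4 develops the rigidity tools, which are applied in Section 5. Section 6 summarizes the results and states what remains open.

## 2. TOPOLOGICAL ORDERINGS AND THEIR STEADY STATES

This section fixes the model, establishes the baseline, and shows that every ordering learns the mean of a uniform process.

Let $\Omega=\{x\in\Re^{m+1}:x_i\ge0,\ \sum x_i=1\}$, with corners $e_0,\dots,e_m$ and with volume normalized to one. The observation density $p$ is assumed to satisfy
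$$\kappa=\sup p/\inf p<\infty ,$$
so that $p\le\kappa$. The probability of a set $S$ is written $p(S)$.

An *ordering* $T$ is a triangulation of $\Omega$ whose only boundary vertices are the corners. It has $n$ interior vertices, called *prototypes*, and $N$ simplices of dimension $m$, called *cells*. An *ensemble* assigns a position $x_v$ to each prototype $v$ so that the resulting map, which fixes the corners and is affine on each cell, is a homeomorphism of $\Omega$. The ensembles form an open set $\mathcal R(T)\subset\Omega^n$.

The *neighborhood cell* $C_v$ is the open convex set of positions that $v$ can take while the other prototypes stay fixed. The CS algorithm moves $v$ to $y\in C_v$ with transition density $p(y)/M_{\rm lub}$, where $M_{\rm lub}$ is a constant. Since $C_v$ does not depend on $x_v$, the density $\prod_vp(x_v)$ satisfies detailed balance.

A move stays within a connected component of $\mathcal R(T)$, because $C_v$ is convex. Conversely, any sufficiently close ensemble can be reached in $n$ moves. The reachable classes are therefore the components. A *steady state* $\pi$ is the law of $n$ independent observations conditioned to lie in a given component. All results below hold for every component. When $m=2$, the set $\mathcal R(T)$ is connected (Cairns, 1944).

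If $\pi^u$ is the steady state for uniform observations on the same component, then
$$\pi\le\kappa^n\pi^u. \tag{1}$$
The *steady-state information* is
$$I(T)=E_\pi\Big[-\sum_{\text{cells }S}p(S)\log_2p(S)\Big]. \tag{2}$$
This is the mutual information between a fresh observation and its cell label, given the ensemble.

The following lemma shows that a cell tends to expand when it is filled with prototypes.

**LEMMA 1.** *Let $T$ be obtained from $T'$ by subdividing cells $S_j$ according to orderings $T_j$, where $T_j$ has $r_j$ prototypes and $\mathcal R(T_j)$ is connected. Under $\pi^u$, the prototypes of $T'$ have density proportional to $\prod_j(\operatorname{vol}S_j)^{r_j}$ on a component of $\mathcal R(T')$. In barycentric coordinates, the contents of the cells $S_j$ follow their own uniform steady states, independently of these prototypes and of each other.*

*Proof.* An ensemble for $T$ embeds the boundary of $S_j$ and is affine on its facets. The image of $S_j$ is therefore a nondegenerate simplex. Barycentric coordinates identify $\mathcal R(T)$ with $\mathcal R(T')\times\prod_j\mathcal R(T_j)$, and the Jacobian is $\prod_j(\operatorname{vol}S_j)^{r_j}$. ■

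A *multiresolution* ordering is obtained from $\Omega$ by repeatedly splitting a cell into $m+1$ cells at a new prototype. It has $N=mn+1$. The product decomposition above shows by induction that its set of ensembles is connected.

**THEOREM 1.** *For uniform observations, every multiresolution ordering satisfies $I(T)\ge\log_2N-\log_2(2m)$.*

*Proof.* The claim $E\sum_S(\operatorname{vol}S)^2\le2/(n+2)$ is proved by induction, the case $n=0$ being clear. Let the simplices around the first prototype contain $n_0,\dots,n_m$ further prototypes. By Lemma 1, their volumes have the Dirichlet law with parameters $n_j+1$, whose sum is $n+m$. Hence
$$E\sum_S(\operatorname{vol}S)^2\le\sum_j\frac{(n_j+1)(n_j+2)}{(n+m)(n+m+1)}\cdot\frac2{n_j+2}=\frac2{n+m+1}\le\frac2{n+2}.$$
Jensen's inequality gives $I(T)\ge\log_2[(n+2)/2]\ge\log_2[N/(2m)]$. ■

**REMARK 1.** The equality of mean volumes stated in Lemmon (1994, Corollary 1) needs correction, since the change of variables from positions to volumes can have a nonconstant Jacobian. For $m=n=2$, Lemma 1 gives the mean areas $1/4,1/4,1/6,1/6,1/6$. Theorem 1 shows that the conclusion about information survives up to an additive constant.

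For an interior point $x$, let $z(x)=(\ln x_0,\dots,\ln x_m)$, regarded modulo constant vectors. Write $\|t\|=\max_it_i-\min_it_i$. The projective map
$$(D_tx)_i=\frac{e^{t_i}x_i}{\sum_je^{t_j}x_j}$$
translates $z$ by $t$. It fixes the corners and carries simplices to simplices. Since $t$ can be moved continuously to zero, $D_t$ preserves each component of $\mathcal R(T)$. Its Jacobian on $\Omega$ is
$$J_t(x)=\frac{e^{t_0+\dots+t_m}}{(\sum_je^{t_j}x_j)^{m+1}}. \tag{3}$$

**LEMMA 2.** *For uniform observations and any ordering with $n\ge1$, the average position $\bar x$ of the prototypes satisfies*
$$E\Big(\bar x_i-\frac1{m+1}\Big)^2\le\frac1{4(m+1)n}.$$

*Proof.* Let $L(s)=\sum_v\ln J_{se_i}(x_v)$. Invariance of the component gives $Ee^{L(s)}=1$ for all $s$, and so $E[L'(0)^2]=-E[L''(0)]$. By eqn (3), $L'(0)=n[1-(m+1)\bar x_i]$ and
$$-L''(0)=(m+1)\sum_vx_{v,i}(1-x_{v,i})\le(m+1)n/4.$$
The bound follows. ■

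## 3. PLANAR OBSERVATION SPACES

This section constructs planar orderings in which a fixed fraction of the area is left empty at every scale.

Place prototypes $a,b,c$ just inside the midpoints of the sides opposite $e_0,e_1,e_2$. The *octahedral ordering* has three *corner cells* $e_0cb$, $e_1ac$, $e_2ba$, the central cell $abc$, and three side cells $ae_1e_2$, $be_2e_0$, $ce_0e_1$. In any ensemble, the corner cells have areas
$$A_0=c_1b_2-c_2b_1,\qquad A_1=a_2c_0-a_0c_2,\qquad A_2=b_0a_1-b_1a_0. \tag{4}$$
Let $\Pi=A_0A_1A_2$. The following lemma is a quantitative form of Ringel's obstruction.

**LEMMA 3.** *The supremum of $\Pi$ is $1/64$, and it is approached only as $a,b,c$ approach the three midpoints. Moreover,*
$$A_0+A_1+A_2\le1-2\sqrt\Pi. \tag{5}$$

*Proof.* Dropping the negative terms in eqn (4) gives $\Pi\le(a_1a_2)(b_0b_2)(c_0c_1)$. Each factor is at most $1/4$, with equality only at the corresponding midpoint. At the midpoints all $A_i$ equal $1/4$. This proves the first statement.

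Put $\alpha=a_1/(a_1+a_2)$, $\beta=b_2/(b_0+b_2)$, and $\gamma=c_0/(c_0+c_1)$. Then
$$A_0\le\beta(1-\gamma),\qquad A_1\le\gamma(1-\alpha),\qquad A_2\le\alpha(1-\beta).$$
These bounds have sum $1-\lambda-\lambda'$ and product $\lambda\lambda'$, where $\lambda=\alpha\beta\gamma$ and $\lambda'=(1-\alpha)(1-\beta)(1-\gamma)$. Finally, $\lambda+\lambda'\ge2\sqrt{\lambda\lambda'}\ge2\sqrt\Pi$. ■

Let $T_0$ be the undivided triangle. Let $T_d$ be the octahedral ordering with each corner cell subdivided according to $T_{d-1}$. It has $N=3^{d+1}-2$ cells, and its number of prototypes satisfies $n_d=3n_{d-1}+3$.

**THEOREM 2.** *For every density with $\kappa<\infty$, the information $I(T_d)$ is bounded by a constant depending only on $\kappa$. For uniform observations,*
$$\lim_{d\to\infty}I(T_d)=8\text{ bits},$$
*and the set of prototypes converges in probability, in the Hausdorff metric, to the Sierpinski gasket with corners $e_0,e_1,e_2$.*

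*Proof.* Call the $3^l$ triangles that carry copies of $T_{d-l}$ the *blocks* of depth $l$. Fix a block carrying $T_j$, with $j\ge1$, and condition on all prototypes not interior to it. After an affine change of coordinates, its contents follow the steady state of $T_j$ for a density whose ratio is at most $\kappa$.

Put $r=n_{j-1}$. In the uniform case, Lemma 1 shows that the first three prototypes of the block have density proportional to $\Pi^r$. Let $\omega>0$ be the volume of the set of octahedral ensembles with $\Pi\ge1/128$, and put $\theta=1/(256\kappa^3)$. By eqn (1),
$$\Pr(\Pi\le\theta)\le\kappa^{3r+3}\frac{\theta^r}{\omega\,128^{-r}}=\frac{\kappa^3}{\omega\,2^r}.$$
This is at most $1/2$ once $j$ exceeds some $j_0(\kappa)$. By eqn (5), the three sub-blocks then occupy an expected fraction at most $\rho=1-\sqrt\theta$ of the block. The expected total area of the blocks of depth $l$ is therefore at most $\rho^{\,l-j_0}$.

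For a block $B$ of depth less than $d$, let $H_B$ be the entropy of its seven-part partition under $p(\cdot\mid B)$. The chain rule for entropy gives
$$I(T_d)=\sum_{l=0}^{d-1}E\sum_{B\text{ of depth }l}p(B)H_B. \tag{6}$$
The $l$th term is at most $\kappa\rho^{\,l-j_0}\log_27$. This proves the first statement.

Now let $p$ be uniform. As $r\to\infty$, Lemma 3 shows that the law with density proportional to $\Pi^r$ concentrates at the midpoints. For fixed $l$, the blocks of depth $l$ therefore converge in probability to the triangles of the $l$th stage of the gasket. Each such block splits into four parts of relative area tending to $1/4$ and three of relative area tending to zero. The $l$th term of eqn (6) thus tends to $2(3/4)^l$. By dominated convergence,
$$I(T_d)\to\sum_{l\ge0}2(3/4)^l=8.$$
For each fixed $l\ge1$, all prototypes lie in the closed blocks of depth $l$, and every such block contains a prototype. Hausdorff convergence follows. ■

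**REMARK 2.** For uniform observations, the central cell keeps a quarter of the area in the limit. The mean distance from an observation to its nearest prototype therefore also stays bounded away from zero.

## 4. RIGID ORDERINGS

From now on $m\ge3$. Subsection 4.1 uses linking to hold any finite set of points nearly in place, up to a map $D_t$. Subsection 4.2 completes the resulting complex to an ordering of polynomial size.

### 4.1. Webs

Let $P$ be a finite set of interior points, and let $Y$ consist of $P$ and the corners. Let $B$ be an open ball whose closure is interior to $\Omega$ and misses $P$. A *web* in $B$ is a set $V\subset B$ together with a family of $m$-element subsets of $V$, called *rings*, satisfying two conditions.

- **(W1)** Adding points of $V$ to an affinely independent subset of $Y$, up to $m+1$ points in all, gives an affinely independent set.
- **(W2)** The convex hulls of any two rings meet exactly in the hull of their shared points.

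An *edge* joins a point of $V$ to another point of $V\cup Y$. The edges and the proper faces of the ring hulls, with their vertices, form a simplicial complex, called the *complex of the web*. Indeed, an edge and any other of these simplices involve at most $m+1$ points, which are independent by (W1).

A *triangle* is a triple in $V\cup Y$ with at most one point in $Y$. It is *linked* with a disjoint ring if its sides cross the hull of the ring an odd number of times. In a finite web, conditions (W1) and (W2) and the linked pairs are unaffected by small perturbations of $V$.

A map $g:V\cup Y\to\Omega$ is *admissible* if it fixes the corners, sends any $m+1$ distinct points to affinely independent points, and satisfies
$$\operatorname{conv}g(\Delta)\cap\operatorname{conv}g(R)\ne\emptyset \tag{7}$$
whenever the triangle $\Delta$ is linked with the ring $R$.

**LEMMA 4.** *If an ordering contains the complex of a finite web, then almost every ensemble restricts to an admissible map.*

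*Proof.* Almost every ensemble is in general position. Its homeomorphism, extended by the identity outside $\Omega$, preserves the mod 2 linking number of the boundaries of $\operatorname{conv}\Delta$ and $\operatorname{conv}R$. The images of these boundaries lie in the two hulls in eqn (7). Cycles lying in disjoint convex sets have linking number zero. ■

The required web will be a finite part of an infinite one. Lee and Nevo (2023, Main Theorem A) proved that, for $m\ge3$, there is a finite geometric complex of $(m-1)$-simplices in $\Re^m$ such that every two-colouring of its vertices makes one of these simplices monochromatic. Let $b$ be its number of vertices.

The infinite web is built in *batches* of at most $b$ points, with each ring contained in one batch. An edge is *free* unless both its ends belong to the same batch. Fix a countable base of balls $O\subset B$, and meet the following countably many requirements one at a time.

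- **(A)** Each $O$ contains a batch that is a small, slightly perturbed copy of the Lee–Nevo complex, with its $(m-1)$-simplices as rings.
- **(B)** For each free edge and each $O$ meeting it, $O$ contains a ring whose hull is crossed by that edge.

At each stage the existing ring hulls form a closed nowhere dense set. By (W1), a free edge meets each hull in at most one point. The next batch can therefore be placed in a ball missing all these hulls, and then perturbed to maintain (W1).

Colour $V$, and possibly some points of $Y$, red and blue. The colouring is *unlinked* if no triangle of one colour is linked with a ring of the other. The following lemma shows that such colourings come from hyperplanes.

**LEMMA 5.** *Suppose that an unlinked colouring of the infinite web uses each colour more than $b$ times on $V$. Then the closures of the two colour classes in $V$ are the two closed parts into which some hyperplane $H$ cuts $\bar B$. Every coloured point of $Y$ lies in the closed halfspace of its own colour.*

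*Proof.* Let $Z$ be the set of accumulation points of the blue points of $V$. The basic observation is that
$$\text{the part in }B\text{ of a free edge with blue ends lies in }Z. \tag{8}$$
To see this, complete the edge to a blue triangle, and let $x\in B$ be interior to the edge. Every small ball about $x$ misses the other two sides. By (B), it contains a ring linked with the triangle. This ring has a blue point, which differs from $x$ by (W1). Thus $x\in Z$. Since $Z$ is closed, eqn (8) follows.

Two blue points of $V$ lie in different batches, so $Z$ is nonempty and there are infinitely many blue points. Every blue point of $V$ is then an end of a free blue edge, and so lies in $Z$. Any two points of $Z$ are limits of the ends of free blue edges in $B$, so $Z$ is convex. By (W1), it has nonempty interior. The same statements hold for the red accumulation set $Z'$. Since $V$ is dense, $Z\cup Z'=\bar B$.

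Suppose that the interiors of $Z$ and $Z'$ share a ball. By (A), this ball contains a monochromatic ring. The other colour is dense in the ball, and so supplies a small triangle linked with the ring. This is impossible. Hence a hyperplane $H$ separates $Z$ from $Z'$, which proves the first statement.

Finally, suppose that a blue point $y\in Y$ lies strictly on the red side. Let blue points of $V$ tend to a point $x\in H\cap B$. By eqn (8), $[x,y]\cap B\subset Z$, which is false near $x$. The red case is symmetric. ■

**THEOREM 3.** *Let $m\ge3$ and $\delta>0$. There is a finite web in $B$ such that every admissible map $g$ has a vector $t$ with*
$$\|z(gq)-z(q)-t\|\le\delta\qquad\text{for all }q\in P. \tag{9}$$

*Proof.* Suppose not. For each $k$, let $g_k$ be admissible for the first $k$ batches and violate the conclusion. Diagonal subsequences will be taken so that each comparison used below is eventually constant in $k$. In each colouring used below, the images under $g_k$ of a triangle of one colour and a ring of the other eventually have disjoint hulls. By eqn (7), these colourings are unlinked.

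*Step 1: the order of coordinate ratios is preserved.* Put $z_{ij}=z_i-z_j$ for $i\ne j$. By general position, the numbers $z_{ij}(g_kv)$ are distinct for distinct $v\in V$. Their eventual comparisons define a total order on $V$. Delete the points that have at most $b$ points above them, or at most $b$ below them, in any of these orders. Only finitely many points are deleted. Call the remaining set $V'$.

Let $v$ be above $w$ in the order for $(i,j)$, with $v,w\in V'$. Colour $v$, the points above it, and $e_i$ blue. Colour the rest of $V$ and $e_j$ red. The other corners may be coloured all blue or all red. In either case, for a triangle and a ring of opposite colours, a hyperplane $x_i=\lambda_kx_j$ eventually has the image of the ring strictly on one side and that of the triangle weakly on the other.

Lemma 5 applies to both choices, with the same $H$. Hence $H$ contains all the other corners and has the form $z_{ij}=\text{const}$. Its blue side contains $e_i$, so $z_{ij}(v)\ge z_{ij}(w)$. Equality is excluded by (W1). Thus, for $v,w\in V'$,
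$$z_{ij}(v)>z_{ij}(w)\iff z_{ij}(g_kv)>z_{ij}(g_kw)\text{ eventually}. \tag{10}$$

*Step 2: the maps are nearly dilations in $z$.* Use the coordinates $\zeta_i=z_{i0}$, $1\le i\le m$, and let $Q\subset B$ be an open cube in these coordinates. An *increment* is a positive difference $d=\zeta_i(w)-\zeta_i(v)$ with $v,w\in V'\cap Q$. Write $d_k$ for the same difference at $g_kw$ and $g_kv$. It is eventually positive.

Let $d'=\zeta_j(w')-\zeta_j(v')$ be a larger increment, and suppose first that $j\ne i$. By density, choose $\alpha,\beta\in V'\cap Q$ so that $[\zeta_i(\alpha),\zeta_i(\beta)]$ slightly enlarges $[\zeta_i(v),\zeta_i(w)]$ at both ends, while $[\zeta_j(\alpha),\zeta_j(\beta)]$ slightly shrinks $[\zeta_j(v'),\zeta_j(w')]$ at both ends. Then $z_{ij}(\beta)<z_{ij}(\alpha)$. By eqn (10), eventually
$$d_k<\zeta_i(g_k\beta)-\zeta_i(g_k\alpha)<\zeta_j(g_k\beta)-\zeta_j(g_k\alpha)<d_k'.$$
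If $j=i$, the same conclusion follows by passing through an intermediate increment in another coordinate.

Now let $d,d'$ be any increments with $d/l<d'/l'$, where $l,l'$ are positive integers. Cut them into $l$ and $l'$ nearly equal increments and compare the pieces. This gives $d_k/l<d'_k/l'$ eventually. Hence $d_k/d'_k\to d/d'$ for all pairs of increments.

Fix $v_0\in V'\cap Q$. Composing $g_k$ with a map $D_t$ changes neither admissibility nor the failure of eqn (9), so assume that $g_kv_0=v_0$. There are then numbers $s_k>0$ such that, for every $v\in V'\cap Q$,
$$\zeta(g_kv)-\zeta(v_0)=s_k[\zeta(v)-\zeta(v_0)+o(1)]. \tag{11}$$

*Step 3: the dilation factor tends to one.* Assume that $s_k\to s\in[0,\infty]$. The functions $y_i=\exp[\zeta_i-\zeta_i(v_0)]$ are projective coordinates. Colour $v\in V$ blue if eventually $y_1(g_kv)+y_2(g_kv)\ge2$, and red otherwise. Let
$$M_s=[(y_1^s+y_2^s)/2]^{1/s},$$
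with $M_0=\sqrt{y_1y_2}$ and $M_\infty=\max(y_1,y_2)$. By eqn (11), points of $V'\cap Q$ are blue where $M_s>1$ and red where $M_s<1$. Lemma 5 shows that the curve $M_s=1$ is straight near $(1,1)$. This forces $s=1$. Therefore $g_kv\to v$ for all $v\in V'\cap Q$.

*Step 4: the points of $P$ converge.* Suppose that $q\in P$ and that $g_kq\to q'\ne q$ along a subsequence. Choose an affine function $\phi$ that vanishes somewhere in $Q$ and has $\phi(q)<0<\phi(q')$. Colour a point of $V\cup\{q\}$ blue if $\phi\circ g_k$ is eventually nonnegative there, and red otherwise. By Step 3, the blue halfspace of Lemma 5 is $\phi\ge0$. But $q$ is blue, which is a contradiction.

Thus $g_kq\to q$ for every $q\in P$. Equation (9) then holds with $t=0$ for large $k$, contrary to the choice of $g_k$. ■

### 4.2. Completion to an Ordering

Extension theorems for geometric complexes go back to Whitehead (1935) and Bing (1983, Theorem I.2.A). A proof is included here because a size bound is needed.

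**LEMMA 6.** *A simplicial complex in $\Omega$ that has $s$ faces and includes the proper faces of $\Omega$ is a subcomplex of an ordering with at most $s^{C}$ faces, where $C$ depends only on $m$.*

*Proof.* It will be shown by induction on $d$ that every simplicial fan $F$ in $\Re^d$ is a subfan of a complete simplicial fan of polynomial size. Applying this to the cones over the given complex, and keeping the cones in the positive orthant, proves the lemma. The case $d=0$ is trivial.

Call $F$ *full* in a larger fan if every cone of that fan whose rays all belong to $F$ is itself in $F$. A completion can be given this property by stellar subdivision of the cones outside $F$, in order of decreasing dimension. This multiplies its size by a constant.

Start with $G=F$. The fan $G$ will be enlarged while $F$ stays full in it. For a cone $\sigma$, let $G/\sigma$ be the fan of images, modulo the span of $\sigma$, of the cones containing $\sigma$. Treat the nonzero cones $\sigma\in F$ in order of decreasing dimension, as follows.

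By induction, complete $G/\sigma$ to a fan $E$ in which it is full. Lift the old rays of $E$ to the corresponding rays of $G$. Lift each new ray to a vector $w+\epsilon v$, where $w$ is a fixed relative interior point of $\sigma$, the vector $v$ is any lift, and $\epsilon>0$ is small. Add to $G$ the cones spanned by $\sigma$ and the lifted cones of $E$, together with their faces.

The cones containing $\sigma$ meet in common faces, because their images in $E$ do. By fullness, each has the form $\rho+\nu$, where $\rho\supseteq\sigma$ is old and $\nu$ is spanned by new rays. Let $\tau$ be an old cone not containing $\sigma$. There is a linear form that is nonnegative on $\rho$, nonpositive on $\tau$, and zero on each of them exactly along $\rho\cap\tau$. It is positive at $w$, and hence on the new rays when $\epsilon$ is small. Thus $(\rho+\nu)\cap\tau=\rho\cap\tau$, and $G$ remains a fan. Every new cone has a new ray, so $F$ remains full.

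No new cone $\rho+\nu$ contains another cone $\sigma'\in F$ of the same dimension as $\sigma$. Otherwise $\sigma+\sigma'$ would be a larger cone of $F$, whose quotient is already complete and cannot gain a cone. The operations in one dimension therefore do not enlarge each other's quotients. There are $d$ rounds, each causing polynomial growth.

At the end, the relative interior of every cone having a ray in $F$ is interior to the support $|G|$. The frontier of $|G|$ therefore lies in the subfan $G^-$ of cones with no ray in $F$. Choose a linear number of hyperplanes through the origin, including the coordinate hyperplanes, so that each cone of $G$ is a union of faces of their arrangement. Its barycentric subdivision $\Sigma$ has polynomial size.

Each cone of $G$ is $\sigma+\nu$ with $\sigma\in F$ and $\nu\in G^-$. Replace it by the cones $\sigma+\omega$ with $\omega\in\Sigma$ and $\omega\subseteq\nu$. This subdivision retains $F$ and agrees with $\Sigma$ on the frontier of $|G|$. Adding the cones of $\Sigma$ not contained in $|G|$ completes it. ■

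## 5. HIGHER-DIMENSIONAL OBSERVATION SPACES

This section applies the preceding constructions to the steady state. Subsection 5.1 shows that the information can vanish. Subsection 5.2 identifies all limiting distributions of the prototypes under uniform observations.

### 5.1. Vanishing Information

One large cell is not enough for the information to vanish. If the other cells have total probability $\epsilon$, they may still contribute $\epsilon\log_2N$ bits, and Theorem 3 gives no bound on $N$. This difficulty is removed by chaining copies of finitely many fixed webs.

Let $k$ be a positive integer, and read indices modulo $m+1$. Define points $a_i$ and $u_i$ by
$$z(a_i)=ke_i,\qquad z(u_i)=k(e_{i+1}+e_{i+2}-2e_i).$$
Let $S$ be the simplex with vertices $a_0,\dots,a_m$, which nearly fills $\Omega$. Let $U_i$ be the thin simplex spanned by $u_i$ and the facet $x_i=0$.

**LEMMA 7.** *Let $m\ge3$ and $\eta>0$. There is a constant $C$ such that, for all large $k$, some ordering $K_k$ with at most $k^C$ faces has $S,U_0,\dots,U_m$ as cells and has the following property. For almost every ensemble there is an integer vector $t$ with*
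$$\|z(x_q)-z(q)-t\|\le\eta k\qquad\text{for all }q\in\{a_0,\dots,a_m,u_0,\dots,u_m\}. \tag{12}$$

*Proof.* Put $c_{ij}=3k$ for $j\in\{i+1,i+2\}$, and $c_{ij}=2k$ for the other $j\ne i$. Then
$$U_i=\{x\in\Omega:x_j\ge e^{c_{ij}}x_i\text{ for all }j\ne i\}.$$
On $S$, every difference $z_l-z_j$ is at most $k$, with equality only at $a_l$. Hence $S$ misses each $U_i$. Two different simplices $U_i$ meet in a face of $\Omega$.

For $l\in\{i+1,i+2\}$, let $\Gamma_{i,l}$ be the region defined by
$$z_j-z_h<c_{hj}\quad(\text{all }h\ne j),\qquad z_l-z_j>k\quad(\text{all }j\notin\{i+1,i+2\}). \tag{13}$$
It contains the point $z=\frac32ke_l$ and has diameter $O(k)$ in the coordinates $z$. It has three further properties.

First, it misses $S$ and all $U_h$, and its closure meets them only at their vertices.

Second, a segment from the region to a corner $e_s$ misses these cells, except possibly at $e_s$. Along such a segment only $z_s$ changes, and it increases. For each $h$, the first inequality in eqn (13) persists for $j\notin\{h,s\}$, which excludes $U_h$. The second persists for $j\notin\{i+1,i+2,s\}$, which excludes $S$. Such an index exists because $m\ge3$.

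Third, its closure contains a lattice path of $3k$ steps from $z(a_l)$ to $z(u_i)$. The path first raises the other coordinate in $\{i+1,i+2\}$ to $k$, and then lowers coordinate $i$ to $-2k$.

The hyperplanes $z_i-z_j\in\mathbb Z$ cut $z$-space into the open simplices, or *alcoves*, of the Freudenthal triangulation. Its vertices are the integer vectors, the unit steps $\pm e_s$ are among its edges, and there are $m!$ alcoves up to integer translation. Each alcove is also convex as a subset of $\Omega$, being defined by inequalities $x_i<\lambda x_j$. The closure of each region $\Gamma_{i,l}$ is a union of $O(k^m)$ closed alcoves.

For one alcove in each translation class, apply Theorem 3 with $B$ inside the alcove, with $P$ its vertex set, and with $\delta=\eta/[24(m+1)]$. Use the maps $D_t$ to copy these webs into every alcove of the regions $\Gamma_{i,l}$. Perturb the sets $V$ slightly, so that (W1) holds for all the webs jointly. Copying and perturbing preserve the linked pairs and the differences $z(q)-z(q')$ for $q,q'\in P$. They therefore preserve the conclusion of Theorem 3.

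Rings of different webs lie in different alcoves. By (W1) and the first two properties above, the complexes of the webs, the cells $S$ and $U_i$ with their faces, and the proper faces of $\Omega$ together form a simplicial complex. It has $O(k^m)$ faces. Let $K_k$ be its completion by Lemma 6.

By Lemma 4 and eqn (9), for almost every ensemble the displacement $z(x_q)-z(q)$ changes by at most $2\delta$ along each step of the lattice paths. These paths connect all the points $a_i$ and $u_i$, and they have $6(m+1)k$ steps in total. The displacements of these points thus differ by at most $\eta k/2$. Rounding one of them down to an integer vector adds an error of at most one, which gives eqn (12) for large $k$. ■

It remains to control the vector $t$. The following theorem does this by filling the thin cells with prototypes.

**THEOREM 4.** *For every $m\ge3$ there are a constant $c>0$ and orderings $T^{(n)}$ with $n$ prototypes, each having a distinguished cell $S$, with the following property. For every density with $\kappa<\infty$, all $n$ beyond a threshold depending on $m$ and $\kappa$, and every steady state,*
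$$E\,p(S)\ge1-\exp(-n^c)\qquad\text{and}\qquad I(T^{(n)})\le\exp(-n^c).$$

*Proof.* Apply Lemma 7 with $\eta=1/[24(m+1)]$ and $k=\lfloor n^{1/(2C)}\rfloor$. Insert at most $m$ prototypes, one at a time, into cells other than $S$ and the $U_i$, so that the resulting number $n_0$ of prototypes is congruent to $n$ modulo $m+1$. Call this ordering the *frame*. Subdivide each $U_i$ by a multiresolution ordering with $r=(n-n_0)/(m+1)$ prototypes. This defines $T^{(n)}$. Since $n_0\le\sqrt n+m$, for large $n$
$$r\ge4mn_0,\qquad n\le(m+2)r,\qquad N\le(m+1)n.$$

Under $\pi^u$, Lemma 1 shows that the frame has density proportional to $W^r$ on a component $\mathcal C$, where $W=\prod_i\operatorname{vol}U_i$. For an integer vector $t$ with $\min_it_i=0$, let $\mathcal C_t$ be the part of $\mathcal C$ where eqn (12) holds. These sets cover almost all of $\mathcal C$, and $\mathcal C_t=D_t\mathcal C_0$.

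The volume of $U_i$ is the $i$th coordinate of $x_{u_i}$. For large $k$, eqn (12) gives
$$\ln\operatorname{vol}U_i\le-3k+t_i-\max(t_{i+1},t_{i+2})+\eta k\quad\text{on }\mathcal C_t,$$
$$\ln\operatorname{vol}U_i\ge-3k-\eta k-\ln(m+1)\ge-3k-2\eta k\quad\text{on }\mathcal C_0.$$
Moreover,
$$\sum_i[\max(t_{i+1},t_{i+2})-t_i]=\frac12\sum_i|t_i-t_{i+1}|\ge\|t\|.$$
Hence, for $X\in\mathcal C_0$ and $\|t\|\ge k/4$,
$$W(D_tX)\le e^{k/8-\|t\|}W(X)\le e^{-\|t\|/2}W(X).$$
By eqn (3), $J_t\le e^{m\|t\|}$. A change of variables now gives
$$\pi^u(\mathcal C_t)\le e^{mn_0\|t\|-r\|t\|/2}\le e^{-r\|t\|/4}.$$
At most $(l+1)^{m+1}$ of the vectors $t$ have $\|t\|=l$. By eqn (1), for large $n$,
$$\pi\Big(\bigcup_{\|t\|\ge k/4}\mathcal C_t\Big)\le\kappa^{(m+2)r}\sum_{l\ge k/4}(l+1)^{m+1}e^{-rl/4}\le e^{-k}. \tag{14}$$

Outside this event, almost surely $\|z(x_{a_i})-ke_i\|\le k/2$ for all $i$. Every coordinate of $x_{a_i}$ other than the $i$th is then at most $e^{-k/2}$. The determinant formula for volume gives $\operatorname{vol}S\ge1-O(e^{-k/2})$. Thus
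$$\epsilon=1-E\,p(S)=O(\kappa e^{-k/2}).$$
Let $h$ be the binary entropy function. Its concavity yields $I(T^{(n)})\le h(\epsilon)+\epsilon\log_2N$. Both this bound and $\epsilon$ are at most $e^{-k/3}$ for large $n$. Any positive $c<1/(2C)$ completes the proof. ■

### 5.2. Limiting Distributions of the Prototypes

The *empirical distribution* of an ensemble gives mass $1/n$ to each prototype. Lemma 2 restricts its mean. The following theorem shows that there is no other restriction on its limit.

**THEOREM 5.** *Let $m\ge3$, let the observations be uniform, and let $\mu$ be a probability measure on $\Omega$. There is a sequence of orderings, with $n\to\infty$, whose steady-state empirical distributions converge weakly in probability to $\mu$ if and only if the mean of $\mu$ is the centroid of $\Omega$.*

*Proof.* Necessity follows from Lemma 2. For sufficiency, contraction toward the centroid and a diagonal argument reduce the problem to a measure $\mu$ with compact support in the interior. Choose uniform distributions $\nu_k$ on finite subsets of a fixed compact interior set, with $\nu_k\to\mu$.

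Fix $k$. Choose an interior point $w$ lying on no line through two points among the atoms of $\nu_k$ and the corners. At each atom place a simplex of diameter at most $1/k$. One facet is centered at the atom and transverse to the segment from $w$, and the opposite vertex lies on that segment.

The point $w$ is strictly beyond each of the other facets, and every vertex belongs to one of those facets. Take the simplices and a ball $B$ about $w$ sufficiently small. A segment from $B$ to one of their vertices, or to a corner, then meets the simplices at most in its endpoint.

Apply Theorem 3 to all these vertices with $\delta=1/k$. By Lemma 6, some ordering contains both the complex of the web and the small simplices. Subdivide each small simplex by a multiresolution ordering with the same number of prototypes. Choose this number so large that all other prototypes form a fraction at most $1/k$ of the total.

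By Lemma 4, almost every ensemble has a vector $t$ for which $D_{-t}$ brings every small simplex within $O(1/k)$ of its atom. The empirical distribution is therefore the image under $D_t$ of a measure $\nu_k'$, where $\nu'_k\to\mu$ uniformly over these ensembles.

It remains to show that $\|t\|\to0$ in probability. Normalize $t$ so that its smallest entry is $t_i=0$. If $\|t\|\ge\gamma>0$, then
$$\bar x_i=\int\frac{x_i}{\sum_je^{t_j}x_j}\,d\nu_k'\le\int\frac{x_i}{1+(e^\gamma-1)\min_jx_j}\,d\nu_k'.$$
For each $i$, the right side tends uniformly to a number strictly below $\int x_i\,d\mu=1/(m+1)$. By Lemma 2, the probability that $\|t\|\ge\gamma$ tends to zero. ■

**REMARK 3.** In particular, uniform observations can drive all but a vanishing fraction of the prototypes to the centroid, or to the corners in equal shares. The choice of ordering decides which occurs.

## 6. SUMMARY

This paper has examined how far the information guarantee for competitive sampling on a simplex extends beyond multiresolution orderings. Under uniform observations, those orderings retain $\log_2N-O(1)$ bits. Other orderings retain only a bounded amount in the plane, and a vanishing amount in every higher dimension. These losses occur in the steady state itself, so a longer run does not remove them. For uniform observations in dimension at least three, the mean is the only feature of the limiting prototype distribution that is guaranteed for all orderings.

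The main question left open concerns the plane. The value of 8 bits is exact for the Sierpinski orderings, but it has not been shown to be the smallest possible limit. Since the linking construction needs three dimensions, it is possible that all planar orderings with at least one prototype retain some fixed positive amount of information about a uniform process.

A second question concerns the rate in Theorem 4. The webs of Theorem 3 were obtained by compactness, so the threshold on $n$ is not explicit, and the rate $\exp(-n^c)$ is not claimed to be optimal. Explicit webs would show how small an ordering can exhibit the collapse.
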